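\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_{\theta}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{The sample complexity of multi-target detection with rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
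\maketitle

\begin{abstract}
In multi-target detection (MTD) with rotations, an image is estimated from one noisy measurement that contains many copies of it in unknown positions and orientations. Balanov, Kreymer, and Bendory showed that order $\sigma^6$ copies are necessary at noise level $\sigma$, and conjectured a matching upper bound. The best known upper bound is $\sigma^{10}$, for well-separated copies. We prove the $\sigma^6$ bound for generic band-limited images in the Fourier--Bessel, Zernike, and similar steerable bases. It holds for every non-overlapping arrangement and every choice of orientations, with no randomness in either. The estimator is explicit, and for a randomly perturbed Fourier--Bessel image its sample size and running time are polynomial in the band limit. The proof inverts the rigid-motion invariant third-order autocorrelation, starting from the edge of the image, and also gives a uniqueness theorem without a band limit. Finally, we show that non-vanishing coefficients, which suffice when the positions are known, do not suffice for MTD: two images with nine non-zero Zernike coefficients each cannot be distinguished with fewer than order $\sigma^7$ copies.
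\end{abstract}

\section{Introduction}

We consider multi-target detection (MTD)~\cite{mtd} with planar rotations. Identify the plane with $\C$, and let $x$ be a real image supported on the closed unit disc $\D$. On a square $\Omega$, we observe
\begin{equation}\label{eq:model}
 y=X+\sigma\dot B,\qquad X(z)=\sum_{j=1}^{N}x\big(e^{-i\theta_j}(z-t_j)\big),
\end{equation}
where $\dot B$ is standard Gaussian white noise. The locations $t_j$ and the angles $\theta_j$ are unknown. The goal is to estimate $x$ up to a rotation, when $\sigma$ is too large for individual copies to be found.

\textbf{Motivation: Cryo-EM.}
Reconstruction in cryo-electron microscopy (cryo-EM) begins by picking particles from a micrograph, a step that fails for small molecules~\cite{henderson}. MTD models the attempt to do without it~\cite{toward}, and~\eqref{eq:model} describes a molecule that is always seen from the same direction~\cite{rotations}. If the locations are revealed, the problem becomes multi-reference alignment (MRA), whose sample complexity for generic images and uniform angles is $\sigma^6$. The basic question is whether losing the locations raises this exponent.

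Balanov, Kreymer, and Bendory~\cite[Section V-B]{note} transferred the MRA lower bound to non-overlapping MTD and conjectured that it is tight. Their evidence was numerical: images can be fitted to their rotationally averaged third-order autocorrelation~\cite{marshall,rotations}, also at arbitrary spacing~\cite{kreymer}. To our knowledge, it has not been proved that this autocorrelation determines a generic image. The best upper bound is due to Balanov, Bendory, and Edidin~\cite{rigid}. They fix the center of the disc with two antipodal boundary points and spend three more points on the MRA moment. This gives $\sigma^{10}$ for well-separated copies, provided that the antipodal correlation of the boundary values is non-zero. Abraham et al.~\cite{markov} relate MTD with random locations to an MRA problem on patches. Little et al.~\cite{functional} prove recovery guarantees for well-separated copies without rotations.

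\textbf{Contribution.}
Our main result, Theorem~\ref{thm:main}, proves the $\sigma^6$ upper bound under an explicit generic condition. It is uniform over all angles and all non-overlapping locations, and its constants are polynomial in the band limit, the conditioning, and the inverse accuracy. Theorem~\ref{thm:counter} shows that the generic condition cannot be replaced, for general steerable bases, by the hypothesis of~\cite{note} that all coefficients are non-zero.

The idea is to test the third-order autocorrelation at high frequencies, where only the edges of the copies contribute. Three points on an edge give the bispectrum of the edge profile. Two \emph{coincident} points on an edge leave the third point free, and it reads the interior through a filter that is now known. Averaging over rotations suppresses all terms whose edge points lie on different copies. The third point still sees neighboring copies, and we remove them with a chain of point reflections.

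Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:auto} develops the autocorrelation identities, and Section~\ref{sec:mra} recalls what we need from MRA. Section~\ref{sec:results} states the sample complexity bounds, and Section~\ref{sec:outlook} discusses their limits. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $z\cdot w=\re(\bar zw)$ and $R_\theta x(z)=x(e^{-i\theta}z)$. The average over $\theta\in[0,2\pi)$ is $\avg{\,\cdot\,}$, and $f_m=\avg{f(\theta)e^{-im\theta}}$. An image has \emph{angular band limit} $M$ if it is a trigonometric polynomial of degree at most $M$ on every circle about the origin. Unless stated otherwise, $C$ denotes a constant that depends only on the integer $p$ below and may change between occurrences.

\subsection{Assumptions on the MTD model}
The discs $t_j+\D$ lie in $\Omega$, and the density $\gamma=N/|\Omega|$ is known. The locations and angles are deterministic unless stated otherwise. Our upper bounds therefore also hold under any joint distribution of them that is independent of the noise.

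\begin{definition}[Separation]
The arrangement is \emph{non-overlapping} if $|t_j-t_l|\ge2$ for all $j\ne l$, and \emph{well-separated} if $|t_j-t_l|\ge4$ for all $j\neq l$.
\end{definition}

All arrangements below are non-overlapping. The discs may touch.

\begin{definition}[Edge profile]\label{def:class}
For an integer $p\ge0$, let $\X_p$ be the set of real images that vanish outside $\D$ and have the form $x(z)=(1-|z|^2)^pu(z)$ on $\D$, with $u\in C^{p+2}(\D)$. The \emph{edge profile} $h$ of $x$ and its two products are
\[
 h(\theta)=u(e^{i\theta}),\qquad q(\theta)=h(\theta)^2,\qquad a(\theta)=h(\theta)h(\theta+\pi).
\]
For $K\ge2$ and $1\le M\le K$, the class $\X_p(M,K)$ consists of the $x\in\X_p$ with angular band limit $M$ and $\norm{u}_{C^{p+2}}\le K$ such that
\begin{equation}\label{eq:nondeg}
 |h_m|,\ |q_m|,\ |a_{2m}|\ \ge\ 1/K\qquad\text{for }0\le m\le M.
\end{equation}
\end{definition}

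This class involves no choice of radial basis. To connect it with steerable bases, call a finite-dimensional rotation-invariant space $\V\subset\X_p$ with angular band limit $M\ge1$ \emph{admissible} if every real trigonometric polynomial of degree at most $M$ is the edge profile of an element of $\V$. Finite Fourier--Bessel expansions that include each frequency $|m|\le M$ are admissible with $p=1$, because the positive zeros of the Bessel functions are simple. Such Zernike expansions are admissible with $p=0$, because the radial polynomials equal $1$ at the boundary.

\subsection{Sample complexity definition}
The error of an estimator $\hat x=\hat x(y)$ is
\[
 \MSE(\hat x,x)=\E\min_\theta\norm{R_\theta\hat x-x}_{L^2}^2 .
\]

\begin{definition}[Sample complexity]
Fix $\gamma$ and a class of images. Let $\MSE^*(\sigma^2,N)$ be the infimum over estimators of the largest error over all images in the class, locations, and angles. The class has \emph{sample complexity $\sigma^6$} if, as $\sigma\to\infty$, we have $\MSE^*(\sigma^2,N)\to0$ exactly when $N=\omega(\sigma^6)$.
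\end{definition}

\section{Autocorrelation analysis}\label{sec:auto}

\begin{definition}[Autocorrelations]
The rotationally averaged third-order autocorrelation of $X$, and its value on a test function $\phi:\C^2\to\C$, are
\[
 A_X(\ell_1,\ell_2)=\avg{\int X(z)X(z+e^{i\theta}\ell_1)X(z+e^{i\theta}\ell_2)\,dz},\qquad A[\phi]=\frac1N\int\phi\,A_X .
\]
Divide $\Omega$ into square pixels of side $\delta\le1$, and let $y_v$ be the integral of $y$ over the pixel with center $v$. With $\Phi(\ell_1,\ell_2)=\avg{\phi(e^{i\theta}\ell_1,e^{i\theta}\ell_2)}$, the empirical version of $A[\phi]$ is
\[
 \hat A[\phi]=\frac1N\sum_{v_1,v_2,v_3\ \mathrm{distinct}}\Phi(v_2-v_1,v_3-v_1)\,y_{v_1}y_{v_2}y_{v_3}.
\]
\end{definition}

Using distinct pixels removes the noise bias, so $\sigma$ need not be known. The following standard estimate is the only place where the noise enters our upper bounds.

\begin{proposition}\label{prop:est}
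Let $|x|\le K$ and $R\ge1$. If $\phi$ is supported in $\{|\ell_1|,|\ell_2|\le R\}$ and $\norm{\phi}_{C^1}\le R$, then
\[
 \E\big|\hat A[\phi]-A[\phi]\big|^2\le CR^{10}\Big(K^6\delta^2+\frac{(K+\sigma)^6}{\gamma N}\Big).
\]
\end{proposition}

For the rest of this section, we assume only that $x\in\X_p$ and $\norm{u}_{C^{p+2}}\le K$. Let $\chi(z)=\exp\big(1-(1-|z|^2)^{-1}\big)$ for $|z|<1$ and $\chi(z)=0$ otherwise, so that $\chi(0)=1$. Put
\[
 \mu_p=2^pp!\sqrt{2\pi},\qquad \zeta(r)=\exp\Big(-ir+\tfrac{i\pi}{4}(2p+3)\sgn r\Big).
\]

\subsection{Three points on the edge}
Let $n$ be odd, and let $\alpha_1,\alpha_2,\alpha_3\in[0,2\pi)$ be distinct multiples of $2\pi/n$. Set $e_\nu=e^{i\alpha_\nu}$, $\eta=n^{-3}$, and
\[
 b_1=\sin(\alpha_3-\alpha_2),\qquad b_2=\sin(\alpha_1-\alpha_3),\qquad b_3=\sin(\alpha_2-\alpha_1).
\]
Then $\sum_\nu b_\nu e_\nu=0$. For a frequency $s>0$, define
\[
 \phi_\alpha(\ell_1,\ell_2)=\prod_{\nu=1}^3\frac{|sb_\nu|^{p+3/2}}{\mu_p\,\zeta(sb_\nu)}\ \cdot\ \chi\Big(\frac{\ell_1-e_2+e_1}{\eta}\Big)\chi\Big(\frac{\ell_2-e_3+e_1}{\eta}\Big)\,e^{-is(b_2e_2\cdot\ell_1+b_3e_3\cdot\ell_2)} .
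\]

\begin{proposition}\label{prop:three}
Let $H(\alpha)=\avg{h(\theta+\alpha_1)h(\theta+\alpha_2)h(\theta+\alpha_3)}$. For $s\ge n^3$,
\[
 |A[\phi_\alpha]-H(\alpha)|\le CK^3n^Cs^{-1/2}.
\]
\end{proposition}

\subsection{Two points on the edge}
For $0<\kappa<1$, let $g$ be the multiple of $\chi(\cdot/\kappa)$ with integral one. Consider the average that we would form if all locations and angles were known,
\[
 Y(w)=\frac1N\sum_{j=1}^N(X*g)(t_j+e^{i\theta_j}w),\qquad w\in\C.
\]
We have $|Y|\le K$. Since the copies do not overlap, $Y=x*g$ on $(1-\kappa)\D$. Elsewhere $Y$ depends on the arrangement. For a real periodic function $f$, let
\[
 (f\star Y)(w)=\avg{f(\theta)Y(e^{i\theta}w)} .
\]
This operation multiplies the angular frequency $m$ of $Y$ by $\overline{f_m}$. Define
\[
 U=q\star Y,\qquad S=a\star Y,\qquad V_l(\xi)=U(l+\xi)+U(l-\xi)\quad(l\in\mathbb Z).
\]
The following test functions place two points at coincident and at antipodal positions on an edge, respectively:
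\begin{align*}
 \phi^{\mathrm c}_\xi(\ell_1,\ell_2)&=\mu_p^{-2}s^{2p+3}\,\chi(\ell_1)\,g(\ell_2-\xi)\,e^{is\re\ell_1},\\
 \phi^{\mathrm a}_\xi(\ell_1,\ell_2)&=\mu_p^{-2}s^{2p+3}\zeta(s)^{-2}\,\chi(\ell_1+2)\,g(\ell_2+1-\xi)\,e^{is\re\ell_1}.
\end{align*}
The second is an oscillatory version of the antipodal device of~\cite{rigid}. Boundary information has also long been extracted from second-order autocorrelations in the covariogram problem~\cite{covariogram}.

\begin{proposition}\label{prop:two}
For $s,R\ge1$ and $|\xi|\le R$,
\[
 |A[\phi^{\mathrm c}_\xi]-V_1(\xi)|+|A[\phi^{\mathrm a}_\xi]-S(\xi)|\le CK^3(R/\kappa)^{p+2}s^{-1/2}.
\]
\end{proposition}

\subsection{Removing the neighbors}
We want $U(w)$ for $w\in\D$, and we have $V_1(w-1)=U(w)+U(2-w)$. The second term comes from the neighbors and can be as large as the first. The function $S$ supplies the even angular frequencies of $U$, that is, $V_0$. Reflections about $0$ and $1$ generate the reflections about all integers. They allow us to move the unwanted term far from the origin, where $U$ varies slowly along circles.

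\begin{proposition}\label{prop:reflect}
For every integer $l\ge1$,
\begin{equation}\label{eq:rec}
 V_{l+1}(\xi)=V_{l-1}(\xi)+V_1(\xi+l)+V_1(\xi-l)-V_0(\xi+l-1)-V_0(\xi-l+1).
\end{equation}
For $w\in\D$ and an integer $J\ge1$, let $r=\sqrt{|2J-w|^2-(2J-1)^2}$. Then
\begin{equation}\label{eq:far}
 U(w)=V_J(J-w)-\tfrac12V_{2J-1}(ir)+O(K^3J^{-1/2}).
\end{equation}
Evaluating the two terms by~\eqref{eq:rec} takes $O(J)$ values of $V_0$ and $V_1$, at points of modulus at most $5J$.
\end{proposition}

\section{The multi-reference alignment model}\label{sec:mra}

In MRA, one observes $N$ separate noisy images $R_{\theta_j}x+\sigma\dot B_j$, with independent uniform angles. The moments of this model are $\mathcal M_d(x)=\avg{(R_\theta x)^{\otimes d}}$.

\subsection{Recovering the edge profile}
The function $H$ is the third MRA moment of the one-dimensional signal $h$. The Fourier coefficients of $H(0,\cdot,\cdot)$ form the bispectrum $\mathcal B_{m,m'}=h_mh_{m'}\overline{h_{m+m'}}$. If $h_0,\dots,h_M\ne0$, we may rotate so that $h_1>0$, and frequency marching~\cite{bispectrum} gives
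\begin{equation}\label{eq:march}
 h_0=\mathcal B_{0,0}^{1/3},\qquad |h_m|^2=\mathcal B_{m,0}/h_0,\qquad \arg h_{m+1}=\arg h_m-\arg\mathcal B_{m,1}.
\end{equation}
On $\X_p(M,K)$, the entries used here have modulus between $K^{-3}$ and $K^3$, and the phase errors add over at most $M$ steps. Hence errors of size $\varrho\le K^{-C}$ in the entries cause errors of size at most $K^C\varrho$ in the $h_m$.

\subsection{The lower bound}
The lower bound is known~\cite{note,bnr}. We record the form that fits our model.

\begin{proposition}\label{prop:lower}
Suppose that the angular frequencies $1$ and $2$ both occur in $x$. Obtain $x^\beta$ by multiplying the frequencies $\pm2$ by $e^{\pm i\beta}$, and fix $\beta_0\in(0,1]$. For any locations, independent uniform angles, and $\sigma\ge1$, every estimator satisfies
\[
 \sup_{|\beta|\le\beta_0}\MSE(\hat x,x^\beta)\ge c\min(1,\sigma^6/N),\qquad c=c(x,\beta_0)>0.
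\]
\end{proposition}

\section{Sample complexity bounds}\label{sec:results}

\subsection{Uniqueness}
For a single copy there are no neighbors. The antipodal statistic is then unnecessary, and so is the band limit.

\begin{thm}\label{thm:unique}
Let $x,x'\in\X_p$ have angular band limit $M\le\infty$, where $M=\infty$ imposes no restriction. Suppose that $x$ satisfies $h_m\ne0$ and $q_m\ne0$ for all integers $0\le m\le M$. If $A_{x'}=A_x$, then $x'$ is a rotation of $x$.
\end{thm}

\subsection{MTD with arbitrary locations and rotations}

\begin{thm}\label{thm:main}
For every $p$ there is a constant $C$ with the following property. Given $M$, $K$, and $\varepsilon\in(0,1)$, there is an explicit estimator such that
\[
 N\ge\Big(\frac K\varepsilon\Big)^C\,\frac{1+\sigma^6}{\gamma}\qquad\Longrightarrow\qquad\MSE(\hat x,x)\le\varepsilon^2
\]
for all $x\in\X_p(M,K)$, all non-overlapping locations, and all angles. The estimator uses pixels of side at least $(\varepsilon/K)^C$, and at most $(K/\varepsilon)^C|\Omega|$ arithmetic operations and evaluations of elementary functions.
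\end{thm}

The estimator has four steps. Its parameters $J,\kappa,s,\delta$ are chosen in the proof. Put $n=6M+3$, and let
\[
 \Pi_mF(w)=\frac1n\sum_{l=0}^{n-1}e^{-2\pi iml/n}F(e^{2\pi il/n}w).
\]
If $F$ has degree at most $2M$ on the circle through $w$ and $|m|\le2M$, then $\Pi_mF(w)$ is its component of frequency $m$.
\begin{enumerate}
\item Estimate $H(\alpha)$ by $\re\hat A[\phi_\alpha]$ at $\alpha=\frac{2\pi}n(0,3l+1,3l'+2)$, for $0\le l,l'\le2M$. A discrete Fourier transform gives the bispectrum. Obtain $h$ from~\eqref{eq:march}, and from it $q$ and $a$.
\item Estimate $V_1(\xi)$ by $\re\hat A[\phi_\xi^{\mathrm c}]$ and $S(\xi)$ by $\re\hat A[\phi_\xi^{\mathrm a}]$, wherever they are needed. Obtain $V_0$ from
\[
 V_0=2\sum_{|m|\le M}\big(\overline{q_{2m}}/\overline{a_{2m}}\big)\,\Pi_{2m}S.
\]
\item Obtain $U$ on $\D$ from Proposition~\ref{prop:reflect}.
\item At the points of $\kappa\mathbb Z^2\cap(1-\kappa)\D$, obtain $x*g$ from
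\[
 x*g=\sum_{|m|\le M}\Pi_mU/\overline{q_m}.
\]
Let $\hat x$ take these values, clipped to $[-K,K]$, on the squares of side $\kappa$ centered at these points, and let $\hat x=0$ elsewhere.
\end{enumerate}
If a step is undefined, the output is zero.

Condition~\eqref{eq:nondeg} is generic, and a small random perturbation enforces it with a polynomial $K$.

\begin{corollary}\label{cor:generic}
\begin{enumerate}
\item Let $\V$ be admissible, with $M\ge2$. Every image outside a proper algebraic subset of $\V$ has a neighborhood in $\V$ on which non-overlapping MTD has sample complexity $\sigma^6$.
\item For $\Lambda\ge4$, let $\V_\Lambda$ be the space of real Fourier--Bessel images spanned by the Dirichlet eigenfunctions of $\D$ with eigenvalue at most $\Lambda^2$. Let $x=x_0+\tau G$, where $x_0\in\V_\Lambda$ is arbitrary with $\norm{x_0}_{L^2}\le1$, and $G$ is a standard Gaussian vector of $\V_\Lambda\subset L^2$. Let $\tau,\beta,\varepsilon\in(0,1)$. With probability at least $1-\beta$ over $G$, the error $\varepsilon^2$ is attained for all non-overlapping locations and all angles as soon as
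\[
 N\ge P\,\frac{1+\sigma^6}{\gamma},\qquad P=\Big(\frac{\Lambda}{\tau\beta\varepsilon}\Big)^C,
\]
using at most $P|\Omega|$ operations.
\end{enumerate}
\end{corollary}

For well-separated copies, we also obtain the optimal dependence on $N$, matching Proposition~\ref{prop:lower}.

\begin{corollary}\label{cor:rate}
Let $\V$ be admissible. There is an estimator with $\MSE(\hat x,x)\le C_{\V,K}(1+\sigma^6)/(\gamma N)$ for all $x\in\V\cap\X_p(M,K)$, all well-separated locations, and all angles.
\end{corollary}

\subsection{Non-vanishing coefficients are not enough}
In MRA, the first three moments determine every band-limited image whose steerable coefficients are all non-zero~\cite[Theorem II.1]{ma}. This is the hypothesis that precedes the conjecture in~\cite{note}. Consider the following images on $\D$, in polar coordinates:
\begin{align*}
 x_\pm&=(1-\rho^2)^2+\rho(1-\rho^2)\cos\varphi\pm\tfrac12\rho^2\sin2\varphi\\
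 &=\tfrac13R_0^0-\tfrac12R_2^0+\tfrac16R_4^0+\tfrac13(R_1^1-R_3^1)\cos\varphi\pm\tfrac12R_2^2\sin2\varphi .
\end{align*}
Here $R_k^m(\rho)$ are the Zernike radial polynomials. All nine coefficients with $k+|m|\le4$ are non-zero. The two images are mirror images of each other. They are not related by a rotation, since their common component of frequency one forces the angle to be zero.

\begin{thm}\label{thm:counter}
We have $A_{x_+}=A_{x_-}$. Moreover, there is $c>0$ with the following property. Suppose that $\sigma\ge1/c$, $N\le c\sigma^7$, and $\gamma\le1/400$, and that the angles are independent and uniform. Then for every estimator there are an $x\in\{x_+,x_-\}$ and a well-separated arrangement with $\MSE(\hat x,x)\ge c$.
\end{thm}

Thus unknown locations leave the exponent unchanged for generic images, but raise it for some images that MRA recovers at the rate $\sigma^6$.

\section{Outlook}\label{sec:outlook}

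\textbf{Sampling and constants.}
The exponent $C$ in Theorem~\ref{thm:main} is large, and we have not optimized it. The estimator relies on an edge of finite order, and it uses pixels that are polynomially finer than the nominal resolution of the image. We do not propose it as a replacement for the numerical methods of~\cite{rotations,kreymer}. A guarantee for measurements sampled near the Nyquist rate remains open.

\textbf{Exceptional images.}
Condition~\eqref{eq:nondeg} is sufficient, and we do not claim that it is necessary. In particular, we do not know whether the Fourier--Bessel basis admits a pair like $x_\pm$. We also do not know the exact exponent for $x_\pm$ in the continuous model.

\textbf{Cryo-EM.}
Our treatment of the neighbors uses only that the supports are disjoint discs, which is also the geometry of non-overlapping projections of a molecule supported on a ball. It may therefore help to remove separation assumptions in cryo-EM. The inversion step does not carry over directly, because the edge profile of a projection changes with the viewing direction.

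\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:est}}
Write $y_v=X_v+\sigma\delta\xi_v$, where $|X_v|\le K\delta^2$ and the $\xi_v$ are independent standard Gaussians. The function $\Phi$ is supported in $\{|\ell_1|,|\ell_2|\le R\}$, and its modulus and Lipschitz constant are at most $CR$. Moreover,
\[
 A[\phi]=\frac1N\int\Phi(z_2-z_1,z_3-z_1)X(z_1)X(z_2)X(z_3)\,dz.
\]
Since the three pixels are distinct, $\E\hat A[\phi]$ is obtained from this integral in two steps. We move the arguments of $\Phi$ to the pixel centers, and we omit the triples with a repeated pixel. As $\norm X_{L^1}\le\pi KN$, these steps cost at most $CK^3R^5\delta$ and $CK^3R^3\delta^2$.

Next, $\hat A[\phi]-\E\hat A[\phi]=\sum_Ic_I\prod_{v\in I}\xi_v$, where $I$ ranges over sets of $k\in\{1,2,3\}$ pixels. These products are orthonormal. For a given $k$, at most $C|\Omega|\delta^{-2k}R^{2k-2}$ coefficients are non-zero, and
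\[
 |c_I|\le CN^{-1}R\,(\sigma\delta)^k(KR^2)^{3-k}.
\]
The variance is therefore at most $C|\Omega|N^{-2}\sum_{k=1}^3R^{12-2k}\sigma^{2k}K^{6-2k}$. Substituting $|\Omega|=N/\gamma$ completes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:three}}
We use a quantitative form of the classical asymptotics for the Fourier transform of a convex body~\cite{herz}. It is proved at the end of this subsection.

\begin{lem}\label{lem:edge}
For a periodic function $G\in C^2$ and $r\ge1$,
\begin{equation}\label{eq:sp}
 \int_0^{2\pi}G(\varphi)e^{-ir\cos\varphi}d\varphi=\sqrt{\frac{2\pi}r}\Big(G(0)e^{-i(r-\pi/4)}+G(\pi)e^{i(r-\pi/4)}\Big)+O\Big(\frac{\norm G_{C^2}}r\Big).
\end{equation}
For $\psi\in C^{p+2}(\D)$, a unit vector $e$, and a real $r$ with $|r|\ge1$,
\begin{equation}\label{eq:edge}
 \frac{|r|^{p+3/2}}{\mu_p}\int_\D(1-|w|^2)^p\psi(w)e^{-ir\,e\cdot w}dw=\sum_{\omega=\pm1}\zeta(\omega r)\psi(\omega e)+O\big(|r|^{-1/2}\norm\psi_{C^{p+2}}\big).
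\end{equation}
\end{lem}

We note two consequences. First, \eqref{eq:sp} gives, for $Z\in\C$ with $s|Z|\ge1$,
\begin{equation}\label{eq:vdc}
 \Big|\avg{G(\theta)e^{-is\re(e^{-i\theta}Z)}}\Big|\le C\norm G_{C^2}(s|Z|)^{-1/2}.
\end{equation}
Second, \eqref{eq:edge} can be applied in two or three variables at once. Indeed, its left side and its main term are functionals of norm at most $C$ on $C^{p+2}(\D)$, so we can replace one by the other in one variable at a time. The total error is at most $C\max_\nu|r_\nu|^{-1/2}$ times a bound on the mixed derivatives of order at most $p+2$ in each variable.

\emph{Step 1: the weights.} We claim that
\begin{equation}\label{eq:subset}
 \Big|\sum_{\nu\in I}b_\nu\Big|\ge4\eta\qquad\text{for every non-empty }I\subset\{1,2,3\}.
\end{equation}
Write $b_\nu=\sin2\beta_\nu$, with $\beta_1=(\alpha_3-\alpha_2)/2$ and cyclically. The $\beta_\nu$ sum to zero. They are multiples of $\pi/n$, but not of $\pi$. We have
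\[
 b_1=2\sin\beta_1\cos\beta_1,\qquad b_1+b_2=-2\sin\beta_3\cos(\beta_1-\beta_2),\qquad b_1+b_2+b_3=-4\prod_\nu\sin\beta_\nu .
\]
Each sine has modulus at least $2/n$. Each cosine has modulus at least $1/n$, because $n$ is odd. By cyclic symmetry, this proves~\eqref{eq:subset}.

\emph{Step 2: reduction to the edges.} For any test function,
\begin{equation}\label{eq:Aphi}
 A[\phi]=\frac1N\avg{\int\phi(z_2-z_1,z_3-z_1)\prod_{\nu=1}^3X(e^{i\theta}z_\nu)\,dz}.
\end{equation}
Let $W(z_1,z_2,z_3)$ be the product of the two cutoffs in $\phi_\alpha(z_2-z_1,z_3-z_1)$. Since $\sum b_\nu e_\nu=0$, the exponential in $\phi_\alpha$ equals $\prod_\nu e^{-isb_\nu e_\nu\cdot z_\nu}$.

Expand the product in~\eqref{eq:Aphi} into triples of copies $(j_1,j_2,j_3)$. Only triples with $|t_{j_\nu}-t_{j_1}|\le5$ contribute, and there are at most $CN$ of them. Put $t_j^\theta=e^{-i\theta}t_j$, substitute $z_\nu=t_{j_\nu}^\theta+w_\nu$, and apply~\eqref{eq:edge} in each $w_\nu$, with $r=sb_\nu$ and $e=e_\nu$. Up to an error $CK^3n^Cs^{-1/2}$, the triple contributes $1/N$ times
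\begin{equation}\label{eq:terms}
 \sum_{\omega\in\{\pm1\}^3}\ \prod_\nu\frac{\zeta(\omega_\nu sb_\nu)}{\zeta(sb_\nu)}\ \avg{G_\omega(\theta)e^{-is\re(e^{-i\theta}Z)}},
\end{equation}
where
\[
 Z=\sum_\nu b_\nu\bar e_\nu t_{j_\nu},\qquad G_\omega(\theta)=W\big((t^\theta_{j_\nu}+\omega_\nu e_\nu)_{\nu=1}^3\big)\prod_\nu u\big(\omega_\nu e_\nu e^{i(\theta-\theta_{j_\nu})}\big).
\]
As $W$ depends only on differences of its arguments, $\norm{G_\omega}_{C^2}\le CK^3\eta^{-2}$.

\emph{Step 3: only one term survives.} Suppose that $G_\omega(\theta)\ne0$ for some $\theta$. By the support of $W$, there are $z_0$ and $\xi_\nu$, with $\xi_1=0$ and $|\xi_\nu|\le\eta$, such that
\[
 t^\theta_{j_\nu}=z_0+(1-\omega_\nu)e_\nu+\xi_\nu,\qquad\nu=1,2,3.
\]
Since $\sum b_\nu\bar e_\nu=0$, it follows that
\[
 e^{-i\theta}Z=2\sum_{\nu:\,\omega_\nu=-1}b_\nu+\sum_\nu b_\nu\bar e_\nu\xi_\nu .
\]
If some $\omega_\nu=-1$, then $|Z|\ge6\eta$ by~\eqref{eq:subset}. By~\eqref{eq:vdc}, the corresponding term of~\eqref{eq:terms} is at most $CK^3n^Cs^{-1/2}$.

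If all $\omega_\nu=1$, the three centers are within distance $2\eta<2$ of each other, so $j_1=j_2=j_3$. For such a triple and this $\omega$, we have $Z=0$ and $W=1$, and the term equals $H(\alpha)$. There are exactly $N$ such triples. Summing and dividing by $N$ proves the proposition.\hfill$\square$

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Write $G=G_++G_-\cos\varphi+\tilde G\sin\varphi$, where $G_\pm=(G(0)\pm G(\pi))/2$. Then $\|\tilde G\|_{C^1}\le C\norm G_{C^2}$. One integration by parts bounds the contribution of the last term by $C\norm G_{C^2}/r$. The first two terms contribute $2\pi(G_+J_0(r)-iG_-J_1(r))$, and the large-argument asymptotics of the Bessel functions $J_0$ and $J_1$ give~\eqref{eq:sp}.

Both sides of~\eqref{eq:edge} are unchanged under $(r,e)\mapsto(-r,-e)$. After a rotation, we may thus assume that $r>0$ and $e=1$. Let $F=(1-|w|^2)^p\psi$, and let $\partial$ be the derivative in $\re w$. Applying the divergence theorem $p+2$ times gives
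\[
 \int_\D Fe^{-ir\re w}=-\sum_{k=0}^{p+1}\frac1{(ir)^{k+1}}\int_0^{2\pi}\partial^kF(e^{i\varphi})\cos\varphi\,e^{-ir\cos\varphi}d\varphi+\frac1{(ir)^{p+2}}\int_\D\partial^{p+2}F\,e^{-ir\re w}.
\]
The terms with $k<p$ vanish. The term $k=p+1$ and the last integral are $O(r^{-p-2}\norm\psi_{C^{p+2}})$. On the boundary, $\partial^pF=p!(-2\cos\varphi)^p\psi$, so the term $k=p$ equals
\[
 i^{p+1}2^pp!\,r^{-p-1}\int_0^{2\pi}\cos^{p+1}\!\varphi\ \psi(e^{i\varphi})e^{-ir\cos\varphi}d\varphi .
\]
Now~\eqref{eq:sp} gives~\eqref{eq:edge}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
Take $\phi=\phi_\xi^{\mathrm c}$ in~\eqref{eq:Aphi}. Since $g$ is radial, the integral over $z_3$ equals $(X*g)(e^{i\theta}(z_1+\xi))$. The derivatives of $X*g$ of order $k\le p+2$ are bounded by $CK\kappa^{-k}$.

Expand the other two factors into pairs of copies $(j,l)$. Only pairs with $|t_j-t_l|\le5$ contribute, and there are at most $CN$ of them. Substitute $z_1=t_j^\theta+w_1$ and $z_2=t_l^\theta+w_2$. Apply~\eqref{eq:edge} with $e=1$, taking $r=s$ for $w_1$ and $r=-s$ for $w_2$. Up to an error $CK^3\kappa^{-p-2}s^{-1/2}$, the pair contributes $1/N$ times
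\[
 \sum_{\omega\in\{\pm1\}^2}\zeta(\omega_1s)\zeta(-\omega_2s)\avg{G_\omega(\theta)e^{-is\re(e^{-i\theta}(t_j-t_l))}},
\]
where
\[
 G_\omega(\theta)=\chi(t_l^\theta-t_j^\theta+\omega_2-\omega_1)\,u(\omega_1e^{i(\theta-\theta_j)})\,u(\omega_2e^{i(\theta-\theta_l)})\,(X*g)\big(t_j+e^{i\theta}(\omega_1+\xi)\big).
\]
We have $\norm{G_\omega}_{C^2}\le CK^3(R/\kappa)^2$. If $j\ne l$, then $|t_j-t_l|\ge2$, and~\eqref{eq:vdc} bounds the sum by $CK^3(R/\kappa)^2s^{-1/2}$.

If $j=l$, the cutoff keeps exactly the terms with $\omega_1=\omega_2$, and $\zeta(s)\zeta(-s)=1$. Shift $\theta$ by $\theta_j$ and average over $j$. The result is
\[
 \avg{h(\theta)^2\,Y(e^{i\theta}(\xi+1))}+\avg{h(\theta+\pi)^2\,Y(e^{i\theta}(\xi-1))}=U(1+\xi)+U(1-\xi)=V_1(\xi).
\]

For $\phi_\xi^{\mathrm a}$, the argument of $\chi$ increases by $2$, $\xi$ is replaced by $\xi-1$, and everything is divided by $\zeta(s)^2$. The error bounds are the same. For $j=l$, the cutoff now keeps only $\omega=(1,-1)$, whose phase is $\zeta(s)^2$. Averaging over $j$ gives $\avg{h(\theta)h(\theta+\pi)Y(e^{i\theta}\xi)}=S(\xi)$.\hfill$\square$

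\subsection{Proof of Proposition~\ref{prop:reflect}}
The definition of $V_l$ gives $V_k(\xi+l)+V_k(\xi-l)=V_{k+l}(\xi)+V_{k-l}(\xi)$. Apply this to the pairs $(k,l)$ equal to $(1,l)$ and $(0,l-1)$, and subtract. The term $V_{1-l}$ cancels, and~\eqref{eq:rec} follows.

Since $2J-1\le|2J-w|\le2J+1$, the number $r$ is real and at most $\sqrt{8J}$. We have
\[
 V_J(J-w)=U(w)+U(2J-w),\qquad V_{2J-1}(ir)=U(2J-1+ir)+U(2J-1-ir).
\]
The three points $2J-w$ and $2J-1\pm ir$ lie on one circle about the origin, and their arguments are $O(J^{-1/2})$. For every $z\in\C$ and every angle $\varphi$,
\[
 |U(e^{i\varphi}z)-U(z)|=\big|\avg{(q(\theta-\varphi)-q(\theta))Y(e^{i\theta}z)}\big|\le\norm{q'}_\infty\norm Y_\infty|\varphi|\le CK^3|\varphi| .
\]
This proves~\eqref{eq:far}. The last assertion follows by iterating~\eqref{eq:rec}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
We use a version of the standard moment bound for Gaussian mixtures; compare~\cite{bnr}.

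\begin{lem}\label{lem:chi}
Let $X_+$ and $X_-$ be random elements of $L^2$ with norm at most $b$. Let $P_\pm$ be the laws of $X_\pm+\sigma\dot B$, and put $\Delta_d=\E X_+^{\otimes d}-\E X_-^{\otimes d}$. Then
\[
 \mathrm{KL}(P_+\|P_-)\le e^{3b^2/(2\sigma^2)}\sum_{d\ge1}\frac{(3/\sigma^2)^d}{d!}\norm{\Delta_d}^2.
\]
\end{lem}

The images $x$ and $x^\beta$ have the same norm and the same first two MRA moments. Also, $\norm{\mathcal M_d(x)-\mathcal M_d(x^\beta)}\le d\norm x^d|\beta|$. The observations on different discs are independent, so Lemma~\ref{lem:chi} bounds the total divergence by $C_xN\beta^2\sigma^{-6}$.

The squared distance between the two orbits is at least $c_x\min_\theta\big(|e^{i\theta}-1|^2+|e^{2i\theta}-e^{i\beta}|^2\big)\ge c_x'\beta^2$. Take $\beta=\min(\beta_0,\sigma^3/\sqrt N)$ and apply Le Cam's two-point bound~\cite[Chapter 2]{tsybakov}.\hfill$\square$

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
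The densities of $P_\pm$ with respect to pure noise are $L_\pm=\E\exp\big(\langle y,X_\pm\rangle/\sigma^2-\norm{X_\pm}^2/2\sigma^2\big)$. Taking norms under pure noise,
\[
 \mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le\norm{L_+-L_-}_4^2\,\norm{1/L_-}_2 .
\]
Jensen's inequality gives $1/L_-\le\exp(b^2/2\sigma^2-\langle y,\E X_-\rangle/\sigma^2)$, and hence $\norm{1/L_-}_2\le e^{3b^2/(2\sigma^2)}$. The component $F_d$ of $F=L_+-L_-$ in the $d$-th Wiener chaos has squared norm $\norm{\Delta_d}^2/(d!\sigma^{2d})$. Gaussian hypercontractivity~\cite[Chapter 5]{janson} states that $\norm F_4^2\le\sum_d3^d\norm{F_d}_2^2$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
Apply Section~\ref{sec:auto} with $N=1$ and $X=x$. Letting $s\to\infty$ in Proposition~\ref{prop:three} shows that $A_x$ determines $H$ on a dense set, and hence everywhere. Thus the edge profiles of $x$ and $x'$ have the same bispectrum. By~\eqref{eq:march}, we can rotate $x'$ so that the profiles coincide.

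For $|w|<1$ and small $\kappa$, we have $U(2-w)=0$. Proposition~\ref{prop:two} therefore gives
\begin{equation}\label{eq:limit}
 (q\star x)(w)=\lim_{\kappa\to0}\lim_{s\to\infty}\int\phi^{\mathrm c}_{w-1}A_x .
\end{equation}
The same holds for $x'$, so $q\star(x-x')=0$. Since $q_m\ne0$ for $|m|\le M$, we conclude that $x=x'$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
Rotating $x$ and shifting all the $\theta_j$ in the opposite direction leaves $X$ unchanged. We may therefore assume that $h_1>0$.

\emph{The identities behind the estimator.} The function $H(0,\cdot,\cdot)$ has degree at most $M$ in each variable. Step 1 samples it on a shifted regular grid with $2M+1$ points per variable, so the discrete Fourier transform is exact. The three angles of each sample are distinct multiples of $2\pi/n$, and $n$ is odd, as Proposition~\ref{prop:three} requires.

The functions $q$ and $a$ have degree at most $2M$. Hence $U$ and $S$ have angular band limit $2M$, whatever $Y$ is. Their components of frequency $m$ are those of $Y$ multiplied by $\overline{q_m}$ and $\overline{a_m}$. Since $V_0$ is twice the even part of $U$, the identity in Step 2 follows.

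Convolution with the radial function $g$ commutes with rotations, so $x*g$ has angular band limit $M$. Since $Y=x*g$ on $(1-\kappa)\D$, the identity in Step 4 follows.

\emph{Propagation of errors.} Suppose that every estimate of $H$, $V_1$, and $S$ used by the estimator has error at most $\varrho\le K^{-C}$. Each bispectrum entry is an average of values of $H$ with unimodular weights, so its error is at most $\varrho$. By Section~\ref{sec:mra}, the errors in $h_m$, and hence in $q_m$ and $a_m$, are at most $K^C\varrho$.

By~\eqref{eq:nondeg} and $|S|\le K^3$, the error in $V_0$ is at most $K^C\varrho$. By Proposition~\ref{prop:reflect}, the error in $U$ is at most $K^C(J\varrho+J^{-1/2})$. By~\eqref{eq:nondeg} again, the same bound holds for the values of $x*g$ in Step 4.

The image $x$ is $CK$-Lipschitz on $\D$. On each square of Step 4, it therefore differs by at most $CK\kappa$ from the value of $x*g$ at the center. Clipping does not increase the error. The squares lie in $\D$ and cover all of it except a set of area $O(\kappa)$. Thus
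\[
 \norm{\hat x-x}_{L^2}^2\le K^C\big(J^2\varrho^2+J^{-1}+\kappa\big).
\]

\emph{Choice of the parameters.} Put $Q=K/\varepsilon\ge2$. We choose constants $C_1,C_2,\dots$ in order, each depending only on $p$.

Take $J=\lceil Q^{C_1}\rceil$, $\kappa=1/J$, and $\varrho=1/J^2$, with $C_1$ so large that the last bound applies and is at most $\varepsilon^2/2$. Next take $s=Q^{C_2}\ge n^3$ so large that the errors in Propositions~\ref{prop:three} and~\ref{prop:two}, with $R=5J$, are at most $\varrho/2$.

The estimator uses $O(n^2+\kappa^{-2}n^2J)$ test functions, and they do not depend on the data. Their number, their support radii, and their $C^1$ norms are all at most $Q^{C_3}$. By Proposition~\ref{prop:est}, Markov's inequality, and a union bound, the probability that $|\hat A[\phi]-A[\phi]|>\varrho/2$ for at least one of them is at most
\[
 Q^{C_4}\Big(\delta^2+\frac{1+\sigma^6}{\gamma N}\Big).
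\]
Choose $\delta\in[Q^{-C_5}/2,Q^{-C_5}]$ dividing the side of $\Omega$. If $C_5$ and the exponent in the theorem are large enough, this probability is at most $\varepsilon^2/(8\pi K^2)$. Because of the clipping, $\norm{\hat x-x}^2_{L^2}\le4\pi K^2$ always. Hence $\MSE(\hat x,x)\le\varepsilon^2$.

\emph{Cost.} Each $\hat A[\phi]$ is a sum of at most $Q^C|\Omega|$ terms. The kernel $\Phi$ is the average of a $Q^C$-Lipschitz function of $\theta$, so a Riemann sum with $Q^C$ nodes evaluates it to accuracy $\delta$. Errors of this size do not affect the bound of Proposition~\ref{prop:est}. The remaining steps take $Q^C$ operations.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:generic}}
\emph{Part 1.} For $0\le m\le M$, the numbers $h_m$, $q_m$, and $a_{2m}$ are polynomial functions on $\V$. None of them is identically zero. For $h_m$ and $q_m$, take the edge profile with all coefficients equal to one. For $a_{2m}$, take $h=\cos m\theta$. An image outside their zero sets has a neighborhood contained in some $\X_p(M,K)$, and Theorem~\ref{thm:main} gives the upper bound there. Since $\V$ is rotation invariant, it contains the images $x^\beta$, and Proposition~\ref{prop:lower} gives the lower bound.

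\emph{Part 2.} It suffices to show that $x\in\X_1(M,K)$ with probability at least $1-\beta$, for $K=(\Lambda/\tau\beta)^C$. The first positive zero of $J_m$ exceeds $m$ and increases with $m$. Hence $\V_\Lambda$ contains exactly the angular frequencies $|m|\le M$, for some $1\le M\le\Lambda$.

We have $\dim\V_\Lambda=O(\Lambda^2)$, so $\norm x_{L^2}\le C\Lambda/\sqrt\beta$ with probability at least $1-\beta/2$. The image vanishes on the boundary. Division by $1-|z|^2$, Sobolev embedding, and elliptic regularity then give
\[
 \norm u_{C^3(\D)}\le C\norm x_{C^4(\D)}\le C\norm x_{H^6(\D)}\le C\Lambda^6\norm x_{L^2}.
\]

The normalized eigenfunction $J_{|m|}(\lambda\rho)e^{im\varphi}/(\sqrt\pi|J_{|m|}'(\lambda)|)$ has edge profile $\pm\lambda e^{im\varphi}/(2\sqrt\pi)$, and $\lambda>2$. Hence $h_0$, $\re h_m$, and $\im h_m$, for $1\le m\le M$, are independent Gaussians with standard deviation at least $\tau/4$. For $t\in(0,1)$, each of the following events has probability at most $Ct/\tau$.
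\begin{itemize}
\item $|h_m|\le t$, for a given $0\le m\le M$.
\item $|h_m|>t$ and $|q_m|\le t^2$, for a given $1\le m\le M$. Indeed, $q_m$ equals $2h_0h_m$ plus terms that do not involve $h_0$.
\item $|a_{2m}|\le t^2$, for a given $0\le m\le M$. Indeed, $a_{2m}=\sum_k(-1)^kh_kh_{2m-k}$. Its real part is a quadratic polynomial in $\re h_m$ with leading coefficient $\pm1$. Such a polynomial has modulus at most $t^2$ on a set of length at most $3t$.
\end{itemize}
Also, $q_0\ge h_0^2$. A union bound with $t=\tau\beta/(C\Lambda)$ gives~\eqref{eq:nondeg}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
The map $x\mapsto A_x$ is cubic, so the functions $A_x$ with $x\in\V$ span a finite-dimensional space $\mathcal S$. Its elements are continuous and vanish outside $\mathcal O=\{|\ell_1|,|\ell_2|<2\}$. Choose finitely many smooth test functions $\phi_k$, compactly supported in $\mathcal O$, whose integrals span the dual of $\mathcal S$. For well-separated copies, $A_X=NA_x$ on $\mathcal O$. By Proposition~\ref{prop:est} with small $\delta$, each $\int\phi_kA_x$ can be estimated with mean squared error at most $C_{\V,K}(1+\sigma^6)/(\gamma N)$.

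By Proposition~\ref{prop:three} and~\eqref{eq:limit}, the bispectrum of $h$ and the values of $q\star x$ in the open disc are limits of linear functionals of $A_x$. Linear functionals that converge on a spanning set of $\mathcal S$ converge to a linear functional. These quantities are therefore fixed linear combinations of the $\int\phi_kA_x$. Since $q\star x\in\V$, finitely many of its values determine it linearly.

Recover $h$ by~\eqref{eq:march}, divide the frequencies of $q\star x$ by $\overline{q_m}$, and clip to $[-K,K]$. There is $c_{\V,K}>0$ such that the output error is at most $C_{\V,K}$ times the input error whenever the latter is at most $c_{\V,K}$. For larger input errors, the same bound holds with a larger constant, because the output is bounded.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:counter}}
\emph{Step 1: the autocorrelations.} Let $f=(1-|z|^2)_+^2$. This function is $C^1$ on the plane, and, in the sense of distributions,
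\[
 x_\pm=f-\tfrac14\partial_1f\pm\tfrac18\partial_1\partial_2f .
\]
The three summands have angular frequencies $0$, $\pm1$, and $\pm2$. Hence $x_+$ and $x_-$ have the same first two MRA moments. In $\Gamma=\mathcal M_3(x_+)-\mathcal M_3(x_-)$, the only surviving products contain the second summand twice and the third summand once. Since
\[
 \avg{\re(e^{-i\theta}k_1)\re(e^{-i\theta}k_2)\im(e^{-2i\theta}k_3^2)}=\tfrac14\im(\bar k_1\bar k_2k_3^2),
\]
the Fourier transform of $\Gamma$ is a constant multiple of
\[
 \hat f(k_1)\hat f(k_2)\hat f(k_3)\ \im\sum_{\mathrm{cyclic}}\bar k_1\bar k_2k_3^2 .
\]
If $k_1+k_2+k_3=0$, then $k_1k_2=k_3^2-\frac12\sum_\nu k_\nu^2$. The cyclic sum then equals $\sum_\nu|k_\nu|^4-\frac12|\sum_\nu k_\nu^2|^2$, which is real. Therefore
\begin{equation}\label{eq:cancel}
 \int\Gamma(z_1-t,z_2-t,z_3-t)\,dt=0,
\end{equation}
which is the identity $A_{x_+}=A_{x_-}$.

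\emph{Step 2: a random arrangement.} Let $T=\lfloor\sqrt{\min(N,\sigma)}\rfloor$ and $n=T^2$. A \emph{block} consists of $n$ copies with centers $4k+v$, where $k\in\{0,\dots,T-1\}^2$ and the common offset $v$ is uniform on $[0,4T)^2$. With a margin of $2$ around the centers, a block fits in a square of side $8T$.

Use $\lfloor N/n\rfloor$ independent blocks in disjoint squares. Place the remaining copies, fewer than $n$, at fixed well-separated positions in one more such square. Everything fits in a square of side $8T\lceil\sqrt{2N/n}\rceil\le20\sqrt N$, and hence in $\Omega$. Every realization is well-separated.

\emph{Step 3: the moments of a block.} Let $\Delta_d$ be the difference between the $d$-th moments of a noiseless block under $x_+$ and under $x_-$. Let $\Delta_d^v$ be the same difference conditional on $v$. Given $v$, the copies are independent, and their first two moments agree under the two hypotheses. Thus $\Delta_1=\Delta_2=0$, and
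\[
 \Delta_3(z_1,z_2,z_3)=\int\Gamma(z_1-t,z_2-t,z_3-t)\lambda(t)\,dt,\qquad\lambda(t)=\frac{\#\{k:t-4k\in[0,4T)^2\}}{16T^2}.
\]
We have $|\lambda(t)-\lambda(z_1)|\le C/T$ whenever $|t-z_1|\le1$. By~\eqref{eq:cancel}, we may subtract $\lambda(z_1)$ from $\lambda(t)$ in the integral, so $|\Delta_3|\le C/T$. The support of $\Delta_3$ has volume $O(T^2)$. Hence $\norm{\Delta_3}^2\le C$.

For the higher moments, put $F_\pm(\tau)=\avg{\exp(\tau\langle x_+,R_\theta x_\pm\rangle)}$ for $\tau\in\C$. The copies have disjoint supports, and $\langle x_-,R_\theta x_-\rangle=\langle x_+,R_\theta x_+\rangle$. It follows that
\[
 \sum_d\frac{\tau^d}{d!}\norm{\Delta_d^v}^2=2\big(F_+(\tau)^n-F_-(\tau)^n\big).
\]
For $|\tau|\le1$, we have $F_\pm(\tau)=1+O(|\tau|)$. Because the first two moments agree, we also have $F_+(\tau)-F_-(\tau)=O(|\tau|^3)$. On the circle $|\tau|=1/n$, the right side is therefore $O(n^{-2})$. Cauchy's estimate and Jensen's inequality give
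\[
 \norm{\Delta_d}^2/d!\le\E_v\norm{\Delta_d^v}^2/d!\le Cn^{d-2}.
\]

\emph{Step 4: conclusion.} A block has squared norm $O(n)$, and $n\le\sigma$. For $\sigma\ge6$, Lemma~\ref{lem:chi} bounds the divergence of one block by
\[
 C\sigma^{-6}+C\sum_{d\ge4}n^{d-2}(3/\sigma^2)^d\le C\big(\sigma^{-6}+n^2\sigma^{-8}\big)\le C\sigma^{-6}.
\]
Each of the remaining copies also contributes at most $C\sigma^{-6}$. There are at most $4(1+N/\sigma)$ blocks, so the total divergence is at most $C(N\sigma^{-7}+\sigma^{-5})$. This is at most $1$ when $c$ is small.

The orbits of $x_+$ and $x_-$ are a fixed positive distance apart. By Le Cam's bound, the error averaged over the sign and the arrangement is at least a positive constant. Some sign and some arrangement have an error at least this average.\hfill$\square$

\end{document}
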